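# Pruning the ℓ₁-Norm Solution of Wide Gaussian Linear Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** Many heuristics for finding a sparse solution of $m$ linear inequalities in $n$ variables first minimize the ℓ₁-norm and then remove further nonzeros. We study how far this can go on random systems. If $n\ge m$ and the data have a density that is invariant under reversing any inequality, the number of nonzeros of the ℓ₁ solution is exactly Binomial$(m,1/2)$. For independent standard Gaussian data, with $\Lambda=\ln(n/m)$ between a large constant and $\sqrt m$, the following hold with high probability. The sparsest feasible point inside the ℓ₁ support has $m/\Lambda^{1/3}$ nonzeros, up to powers of $\ln\Lambda$, and one reweighted ℓ₁ step attains this order. Every limit of local minimizers of the relaxed complementarity formulation that lies inside this support has $O(m/\Lambda^{1/12})$ nonzeros. The global optimum is $O(m\ln\Lambda/\Lambda)$. Thus, as $\Lambda$ grows, pruning gains an unbounded factor over the ℓ₁ solution and loses an unbounded factor to the optimum.

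**Key words:** *ℓ₀-norm minimization, reweighted ℓ₁-norm, complementarity constraints, random linear inequalities*

**Mathematics Subject Classification:** *90C26, 90C33, 60D05*

## 1 Introduction

Given $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$, consider the problem
$$\text{minimize } \|x\|_0\quad\text{subject to } Ax\ge b \tag{1.1}$$
and its convex approximation
$$\text{minimize } \|x\|_1\quad\text{subject to } Ax\ge b, \tag{1.2}$$
whose solution we denote by $x^{\rm LP}$. Feng, Mitchell, Pang, Shen and Wächter [3] tested complementarity formulations of (1.1) on random data. Three of their five starting points are built from $x^{\rm LP}$. Their reweighted ℓ₁ benchmark also starts there and never releases a variable that has reached zero. It therefore stays in the *piece*
$$\mathcal P=\{y: Ay\ge b,\ \ y_j=0\text{ whenever }x^{\rm LP}_j=0\}.$$

On their large instances, reweighting removed more than half of the nonzeros, yet remained well above the best values found. The theory in [3] shows that limits of local minimizers of the relaxed formulation are nondominated extreme points of their pieces. This does not predict a gain, because $x^{\rm LP}$ is itself such a point.

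We therefore ask how sparse a point $\mathcal P$ contains, and whether local methods find one. For standard Gaussian data with $\Lambda=\ln(n/m)$ between a large constant and $\sqrt m$, we obtain the following answers with high probability.

| Point | Number of nonzeros |
|---|---|
| $x^{\rm LP}$ | $(1/2+o(1))\,m$ |
| any limit in $\mathcal P$ of local minimizers of the relaxation | $O(m\Lambda^{-1/12})$ |
| result of one or more reweighting steps | $m\Lambda^{-1/3}$, up to powers of $\ln\Lambda$ |
| sparsest point of $\mathcal P$ | $m\Lambda^{-1/3}$, up to powers of $\ln\Lambda$ |
| solution of (1.1) | $O(m\ln\Lambda/\Lambda)$ |

The reweighting scheme is that of Candès, Wakin and Boyd [1]. The closest guarantees that we know concern planted signals. Khajehnejad et al. [7] prove that a two-step variant strictly raises the recovery threshold, and Needell [10] improves error bounds under noise. For random inequalities, Stojanovic, Donhauser and Yang [14] determine the prediction error of the ℓ₁ solution. They too meet an exponent $1/3$, in the number of constraints, caused by nearly active constraints. Xu, Ohzeki and Kabashima [16] study the homogeneous version of (1.1) by the nonrigorous replica method. We know of no earlier determination of the sparsity available on $\mathcal P$, or of that reached by reweighting in this setting.

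Section 2 gives the exact law of $\|x^{\rm LP}\|_0$. Section 3 describes the conditional distribution of $\mathcal P$ and estimates its sparsest point. Section 4 treats reweighting and the relaxed complementarity formulation. Section 5 compares these results with the global optimum and with the experiments of [3].

### 1.1 Formulations and conventions

With unit weights, the relaxation NLP($\varepsilon$) of [3] is
$$\text{minimize } \sum_j(1-\xi_j)\quad\text{subject to } Ax\ge b,\quad 0\le\xi\le\mathbf 1,\quad |\xi_jx_j|\le\varepsilon\ \text{ for all }j. \tag{1.3}$$
Eliminating $\xi$ leaves the objective $\sum_j(1-\varepsilon/|x_j|)_+$. For a fixed $q>0$, the reweighting step is
$$\text{minimize } \sum_{j:\,x_j^{\rm LP}\ne0}|y_j|\,/\,|x_j^{\rm LP}|^{q}\quad\text{subject to } y\in\mathcal P. \tag{1.4}$$
The benchmark of [3] has $q=1$. Linearizing the objective of NLP($\varepsilon$) in $|x|$ on $\mathcal P$, for small $\varepsilon$, gives $q=2$.

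A feasible point $y$ is *basic* if its active rows, restricted to the support of $y$, have full column rank. Problem (1.4) always has a basic optimal solution.

From Section 3 on, we make the following assumption.

**(G)** The entries of $A$ and $b$ are independent $N(0,1)$ variables, and $\Lambda_0\le\Lambda=\ln(n/m)\le\sqrt m$.

Here $\Lambda_0$ is a sufficiently large constant. It and the positive constants $c,C$, whose values may change between occurrences, depend at most on $q$. "With high probability" means with probability tending to one as $m\to\infty$, uniformly over the permitted $n$. Unmarked norms are Euclidean or operator norms, and $M_{J,T}$ is the submatrix of $M$ with rows $J$ and columns $T$.

## 2 The ℓ₁-Norm Solution

The following result uses the counting of sign patterns familiar from Cover [2] and from sign-invariant models of linear programming [9].

**Theorem 2.1.** *Let $n\ge m$. Suppose that $[A\ b]$ has a density that is invariant under negating any row. Almost surely, (1.2) has unique primal and dual solutions, and $\|x^{\rm LP}\|_0$ equals the number of active rows. The active set is uniformly distributed over all subsets of $\{1,\dots,m\}$. In particular, $\|x^{\rm LP}\|_0$ is Binomial$(m,1/2)$.*

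*Proof.* Almost surely, all square submatrices of $[A\ b]$ are nonsingular, so
$$\text{a point with } s \text{ nonzeros has at most } s \text{ active rows.} \tag{2.1}$$
Also, almost surely, no vector in $\{\pm1\}^T$ lies in the row space of $A_{J,T}$ when $|T|>|J|$.

Let $(x,\lambda)$ be any optimal primal-dual pair, either of (1.2) or of $\min\{\|x\|_1:A_Ix=b_I\}$ for some set of rows $I$. With $T=\{j:|(A^T\lambda)_j|=1\}$, we get
$$\|x\|_0\le|T|\le\|\lambda\|_0\le\#\{\text{rows active at }x\}\le\|x\|_0 .$$
Equality holds throughout. Hence $x$ and $\lambda$ determine each other through nonsingular square systems, and both are unique. In the equality-constrained problem, the multipliers on $I$ and the slacks outside $I$ are all nonzero.

Problem (1.2) has active set $I$ exactly when these $m$ numbers are positive. Negating row $i$ leaves the equality-constrained solution unchanged and negates only the $i$th number. Exactly one of the $2^m$ sign patterns therefore gives the active set $I$. □

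## 3 The Piece Selected by the ℓ₁-Norm

Let $S$ be the support of $x^{\rm LP}$, let $I$ be its active set, and let $O$ be the set of remaining rows. Put $k=|S|=|I|$. With $\lambda$ the optimal multiplier, put $\rho=1/\|\lambda\|$ and $u=\rho\lambda_I$. The lower bound on $\rho$ below is a form of Gluskin's estimate [5].

**Lemma 3.1.** *Under (G), with high probability $m/3\le k\le 2m/3$ and $\sqrt\Lambda/2\le\rho\le C\sqrt\Lambda$.*

*Proof.* The first claim follows from Theorem 2.1. By a union bound, with high probability every $m\times m$ submatrix of $A$ has norm at most $3\sqrt{m\Lambda}$. Since $\|A_{I,S}^Tu\|=\rho\sqrt k$, the upper bound follows.

For a fixed unit vector $v$, the number of entries of $A^Tv$ of magnitude at least $\sqrt\Lambda$ is binomial with mean at least $me^{\Lambda/3}$. It is less than $m$ with probability at most $\exp(-me^{\Lambda/3}/8)$. So, with high probability, it is at least $m$ throughout a $1/6$-net of the sphere with at most $13^m$ points. The norm of the $m$ entries of $A^Tv$ of largest magnitude is $3\sqrt{m\Lambda}$-Lipschitz in $v$, and is therefore at least $\sqrt{m\Lambda}/2$ on the whole sphere. Taking $v=\rho\lambda$ gives $\rho=\|A^Tv\|_\infty\ge\sqrt\Lambda/2$. □

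We now condition on $I$, $S$, the signs of $x^{\rm LP}$ and $\rho$, with $k$ and $\rho$ in these ranges. We write $\ell=\ln\rho$. Let $B$ consist of the columns of $A$ in $S$, multiplied by the corresponding signs, and let $x=|x_S^{\rm LP}|$ and $L=\|x\|_1$. Then $\mathcal P$ is identified with $\{y\in\mathbb R^k:By\ge b\}$.

### 3.1 A reference distribution

The columns of $B$ were selected by an optimization and are far from independent. We compare their law with a simpler law $Q$, built from four independent objects:

- a vector $\zeta\in\mathbb R^k$ of independent standard exponential variables;
- a chi variable $\chi$ with $k$ degrees of freedom;
- a standard Gaussian matrix $W\in\mathbb R^{m\times k}$;
- a vector $r\in\mathbb R^m$ of independent variables distributed as $|N(0,1)|$.

Under $Q$, set $L=\chi/\rho$, $x=L\zeta/\|\zeta\|_1$, $u=r_I/\|r_I\|$, and
$$B_I=\rho u\mathbf 1^T+(\mathrm{Id}-uu^T)W_I,\quad b_I=B_Ix,\qquad B_O=W_O,\quad b_O=W_Ox-r_O. \tag{3.1}$$

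The comparison rests on the change of variables that describes the facets of Gaussian polytopes. See Fleury [4], and Kur and Pathak [8] for its use in minimum-norm interpolation.

**Proposition 3.2.** *For every event $\mathcal E$ determined by $(B,b,x)$, the conditional probability $P$ satisfies*
$$P(\mathcal E)\le 2e^{-k/\rho^2}+m\,e^{Cm/\rho^2}\,Q\big(\mathcal E\cap\{\|x\|\le3/\rho\}\big)^{1/2}.$$

*Proof.* Up to a null set, the given sets and signs are optimal exactly when
$$x=B_I^{-1}b_I>0,\qquad \lambda_I=B_I^{-T}\mathbf 1>0,\qquad r_O:=B_Ox-b_O>0,$$
and $|\lambda_I^TA_{I,j}|<1$ for $j\notin S$.

The columns of $B_I$ lie on the hyperplane $\{z:u^Tz=\rho\}$, so $B_I=\rho u\mathbf 1^T+G$ with $u^TG=0$. The affine Blaschke–Petkantschin formula [13, Theorem 7.2.7] states that
$$dB_I=\mathrm{const}\cdot\Delta\,d\rho\,du\,dG,\qquad \Delta=|\det(u\mathbf 1^T+G)|.$$
Moreover, $db_I=\rho\Delta\,dx$ and
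$$\|B_I\|_F^2+\|b_I\|^2=k\rho^2+\|G\|_F^2+\rho^2L^2+\|Gx\|^2 .$$
The columns outside $S$ contribute a factor depending only on $\rho$. Under $Q$, the vector $u$ is uniform on the positive part of the sphere, and $x>0$ has density proportional to $e^{-\rho^2L^2/2}$. Hence $dP/dQ=\psi/\mathbb E\psi$, where expectations refer to $Q$ and
$$\psi=\Delta^2e^{-\|Gx\|^2/2}\prod_{i\in O}\exp\!\big(r_iW_ix-(W_ix)^2/2\big).$$

Given $x$, each factor of the product has mean one. If $\|x\|^2<1/2$, its second moment is $(1-2\|x\|^2)^{-1/2}$. Both facts follow on replacing $r_i$ by a standard normal variable, which the symmetry of $W_ix$ permits.

In an orthonormal basis containing $u$, the matrix defining $\Delta$ has one row $\mathbf 1^T$ and $k-1$ standard Gaussian rows. Thus $\Delta^2/k$ is a product of independent chi-squared variables with $1,\dots,k-1$ degrees of freedom, and $\mathbb E\Delta^4\le(k\cdot k!)^2$.

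Put $N^2=1+\|x\|^2$. The factor $e^{-\|Gx\|^2/2}$ has mean $N^{-(k-1)}$ and changes the covariance of the Gaussian rows to $\Sigma=(\mathrm{Id}+xx^T)^{-1}$. With this covariance, $\Delta^2$ has mean $(k-1)!\,\det\Sigma\cdot\mathbf 1^T\Sigma^{-1}\mathbf 1$. Therefore
$$\mathbb E[\psi\mid x]=(k-1)!\,(k+L^2)\,N^{-(k+1)}.$$
Since $\mathbb E\|x\|^2=2k/((k+1)\rho^2)$, Jensen's inequality gives $\mathbb E\psi\ge k!\,e^{-k/\rho^2}$. Consequently,
$$P(\|x\|>3/\rho)\le 2e^{k/\rho^2}(1+9/\rho^2)^{-k/2}\le2e^{-k/\rho^2}.$$
On the complementary event, apply the Cauchy–Schwarz inequality with
$$\mathbb E[\psi^2;\ \|x\|\le3/\rho]\le(k\cdot k!)^2(1-18/\rho^2)^{-m/2}.\qquad\square$$

Call an event *negligible* if its intersection with $\{\|x\|\le3/\rho\}$ has $Q$-probability at most $e^{-cm/\rho}$ for large $m$. Because $\rho\le Cm^{1/4}$, a union of polynomially many such events, with a common $c$, is negligible. Because $\rho$ is large, Proposition 3.2 shows that a statement about $(B,b,x)$ that fails only on a negligible event holds with high probability under (G).

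Through the end of Section 4, our probability estimates are made under $Q$, and we assume $\|x\|\le3/\rho$.

By (3.1), the slack vector of $y=x+d$ on the block $K\in\{I,O\}$ is
$$\beta_Kr_K+W_Kd,\qquad\text{where}\quad \beta_O=1,\quad \beta_I=\frac{\rho\mathbf 1^Td-u^TW_Id}{\|r_I\|}. \tag{3.2}$$
Multiplying the block $I$ by $u^T$ gives $\rho\mathbf 1^Td$. So every feasible $y$ satisfies $\|y\|_1\ge L$.

### 3.2 Gaussian estimates

We use Gordon's comparison theorem [6] in the form of [15, Theorem 3]. Let $X,Y$ be compact, let $F$ be continuous, and let $M,g,h$ be an independent standard Gaussian matrix and vectors of matching sizes. Then, for every $t$,
$$\Pr\Big(\min_{v\in X}\max_{\mu\in Y}\ \mu^TMv+F(v,\mu)<t\Big)\le2\Pr\Big(\min_{v\in X}\max_{\mu\in Y}\ \|v\|g^T\mu+\|\mu\|h^Tv+F(v,\mu)\le t\Big). \tag{3.3}$$

**Lemma 3.3.** *Let $M\in\mathbb R^{m\times p}$ be standard Gaussian and independent of $f\in\mathbb R^m$, and let $R>0$. The probability that no $v$ with $\|v\|\le R$ satisfies $f+Mv\ge0$ is at most $2\Pr(\|(f+Rg)_-\|\ge R\|h\|)$. Here $g\in\mathbb R^m$ and $h\in\mathbb R^p$ are standard Gaussian, and $f,g,h$ are independent.*

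*Proof.* If there is no such $v$, separation gives a unit vector $\mu\ge0$ with $\max_{\|v\|=R}\mu^T(f+Mv)<0$. Apply (3.3) with the roles of the variables exchanged. The comparison problem has value at least $R\|h\|-\|(f+Rg)_-\|$. □

**Lemma 3.4.** *There is a constant $c_0>0$ such that the following hold outside a negligible event.*

(a) *$\rho L$ and $\|r_I\|$ lie in $[\sqrt k/2,\,2\sqrt k]$, $\|\zeta\|\le12\sqrt k$, and $\|W\|\le3\sqrt m$.*

(b) *For all $t\in[1/\rho,1]$, at most $4tm$ entries of $r$ are at most $t$.*

(c) *For all $J$ with $|J|=j\ge m/\rho$ and all $d$, we have $\|W_Jd\|\le C\sqrt\ell\,(\sqrt j\|d\|+\|d\|_1)$.*

(d) *For $K\in\{I,O\}$, all $\kappa\in[1,\rho]$ and all $d$,*
$$\kappa\|d\|r_K+W_Kd\ge0\quad\Longrightarrow\quad\|d\|_1^2\ge\frac{c_0m}{\kappa\ell}\|d\|^2 .$$

*Proof.* Part (a) is standard concentration. The bound on $\|\zeta\|=\|x\|\,\|\zeta\|_1/L$ uses $\|\zeta\|_1\le2k$ and $\|x\|\le3/\rho$. Part (b) is Chernoff's bound at the values $t=2^i/\rho$.

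For (c), there are at most $(e\rho)^{2j}$ submatrices with $j$ rows and at most $j$ columns. Outside a negligible event, they all have norm at most $C\sqrt{j\ell}$. Split $d$ into blocks of $j$ entries in decreasing order of magnitude. The norms of the blocks sum to at most $\|d\|+\|d\|_1/\sqrt j$, which proves (c).

For (d), since $r\ge0$, it suffices to treat powers of two $\kappa\le2\rho$. Put $s=\lceil c_1m/(\kappa\ell)\rceil$. Let $X$ be the set of unit vectors $v$ with $\|v\|_1\le\sqrt s$, and let $Y$ be the set of nonnegative unit vectors. If some $v\in X$ has $\kappa r_K+W_Kv\ge0$, then
$$\min_{v\in X}\max_{\mu\in Y}\ -\mu^T(\kappa r_K+W_Kv)<1 .$$
The comparison value in (3.3) is $\max_{Y}(g-\kappa r_K)^T\mu-\max_Xh^Tv$. Outside a negligible event, at least $cm/\kappa$ indices in $K$ have $g_i\ge2$ and $r_i\le1/\kappa$, so the first term is at least $\sqrt{cm/\kappa}$. The argument for (c) bounds the second by $C\sqrt{s\ell}$, with failure probability at most $e^{-s\ell}$. For small $c_1$ and large $m$, the difference exceeds $1$. So the existence of such a $v$ is negligible. □

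### 3.3 The sparsest point of the piece

Following Plan and Vershynin [11], we measure a vector by its effective sparsity $\|y\|_1^2/\|y\|^2$, which is at most $\|y\|_0$. On $\mathcal P$ this quantity cannot be very small, and it controls the number of active rows.

**Proposition 3.5.** *Outside a negligible event, the following hold for every $\omega>0$ and every $y\in\mathcal P$ with $\|y\|_1^2\le\omega m\|y\|^2$:*

(a) *$\omega\ge c(\rho\ell)^{-2/3}$;*

(b) *at most $C\omega\ell^{3/2}m$ rows are active at $y$.*

*Proof.* We may assume $\omega\le c_0/(32\ell)$, since both claims are otherwise trivial. From $\|y\|_1\ge L$ we get $\|y\|\ge1/(4\rho\sqrt\omega)\ge2\|x\|$. Thus $d=y-x$ has $\|d\|\ge\|y\|/2$ and $\|d\|_1\le2\|y\|_1$, so
$$\|d\|\ge\frac1{8\rho\sqrt\omega},\qquad\|d\|_1^2\le16\,\omega m\|d\|^2. \tag{3.4}$$

Let $\kappa=\min\{\rho,\ c_0/(32\omega\ell)\}$. In both blocks of (3.2),
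$$\beta_K>\kappa\|d\|. \tag{3.5}$$
Otherwise feasibility would give $\kappa\|d\|r_K+W_Kd\ge0$, and Lemma 3.4(d) would contradict (3.4).

For $K=O$, inequalities (3.4) and (3.5) give $\kappa<8\rho\sqrt\omega<\rho$. Hence $\kappa=c_0/(32\omega\ell)$ and $\omega^{3/2}\ge c/(\rho\ell)$, which is (a).

For (b), let $J$ be the set of active rows in one block, and suppose $j=|J|\ge\omega m$. By (a), $j\ge8m/\rho$. Lemma 3.4(b) with $t=j/(8m)$ gives $\|r_J\|\ge cj^{3/2}/m$. By (3.4), (3.5) and Lemma 3.4(c),
$$c\kappa\|d\|\,j^{3/2}/m\le\beta_K\|r_J\|=\|W_Jd\|\le C\sqrt{j\ell}\,\|d\|.$$
So $j\le Cm\sqrt\ell/\kappa\le C\omega\ell^{3/2}m$. □

In the other direction, we can spread the ℓ₁ mass evenly over a small set and then repair the violated rows.

**Proposition 3.6.** *There is a constant $C_0\ge1$ with the following property. Fix $t\in(0,1]$ and a set $T\subseteq\{1,\dots,k\}$ determined by $\zeta$. Outside a negligible event, if $|T|\ge C_0t^{-2}\rho^{-2/3}m$, then some $y\in\mathcal P$ supported in $T$ has $\|y\|_1\le(1+2t)L$.*

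*Proof.* Condition on $\zeta$ and $\chi$, with $L$ as in Lemma 3.4(a). Put
$$\delta=\frac{|T|}m,\qquad \bar d=\frac{(1+t)L}{|T|}\mathbf 1_T-x,\qquad R=\frac{tL}{\sqrt{|T|}}.$$
Then $\|\bar d\|+R\le\sigma:=C/(\rho\sqrt\delta)$. Let $V$ be the space of vectors supported in $T$ and orthogonal to $\mathbf 1$ and $x$. It is orthogonal to $\bar d$ and has dimension at least $|T|-2$.

For $v\in V$ with $\|v\|\le R$, the point $y=x+\bar d+v$ has the required support and ℓ₁-norm. With $d=\bar d+v$, we have $\mathbf 1^Td=tL$. Since $t\rho\sqrt\delta\ge\rho^{2/3}$, Lemma 3.4(a) also gives
$$|u^TW_Id|\le3\sqrt m\,\sigma\le\rho tL/2 .$$
Thus $\beta_I\ge t/8$. By (3.2), it suffices to find such a $v$ with
$$f+Wv\ge0,\qquad f=(t/8)\,r+W\bar d .$$

The restriction of $W$ to $V$ is independent of $f$, so Lemma 3.3 applies. The vector $f+Rg$ is distributed as $(t/8)r+\sigma'g'$, with $\sigma'\le\sigma$ and $g'$ standard Gaussian and independent of $r$. Its negative part $Y$ satisfies $Y_i\le\sigma|g_i'|$, and $Y_i=0$ unless $r_i\le8\sigma|g_i'|/t$. Hence
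$$\mathbb E\exp\big(Y_i^2/(4\sigma^2)\big)\le1+C\sigma/t .$$
It follows that $\|Y\|^2\le Cm\sigma^3/t$, except with probability at most $e^{-m\sigma/t}\le e^{-m/\rho}$.

Outside another negligible event, $R^2\|h\|^2\ge t^2L^2/2\ge ct^2m/\rho^2$. The ratio of the two bounds is at most $C/(\rho\delta^{3/2}t^3)\le CC_0^{-3/2}$, which is less than one for large $C_0$. □

**Theorem 3.7.** *Under (G), with high probability,*
$$\frac{c\,m}{\Lambda^{1/3}(\ln\Lambda)^{2/3}}\ \le\ \min_{y\in\mathcal P}\|y\|_0\ \le\ \frac{C\,m}{\Lambda^{1/3}} .$$

*Proof.* For the lower bound, use Proposition 3.5(a) with $\omega=\|y\|_0/m$. For the upper bound, use Proposition 3.6 with $t=1$ and a fixed set of $\lceil C_0\rho^{-2/3}m\rceil$ indices. Lemma 3.1 and Proposition 3.2 transfer both bounds to (G). □

The selection made by the ℓ₁-norm matters here. Since $m$ generic hyperplanes cut $\mathbb R^s$ into $\sum_{j\le s}\binom mj$ cells, $s$ prescribed columns support a feasible point with probability $2^{-m}\sum_{j\le s}\binom mj$. A union bound shows that, with high probability, every feasible point supported within $m$ columns chosen in advance has more than $m/10$ nonzeros.

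## 4 Reweighted and Relaxed Formulations

### 4.1 One reweighting step

A single linear program reaches the order in Theorem 3.7, up to powers of $\ln\Lambda$.

**Theorem 4.1.** *Fix $q>0$. Under (G), with high probability, every basic optimal solution $y$ of (1.4) satisfies*
$$\frac{c\,m}{\Lambda^{1/3}(\ln\Lambda)^{2/3}}\ \le\ \|y\|_0\ \le\ \frac{C\,m\,(\ln\Lambda)^{11/2}}{\Lambda^{1/3}} .$$
*The same bounds hold for all later feasible iterates of any method that keeps zero variables at zero.*

*Proof.* By Theorem 3.7, only the upper bound for $y$ needs proof. The weights in (1.4) are proportional to $\zeta_j^{-q}$. Put $t=q/(8\ell)$, which is at most $1/2$, and define $a$ by
$$ke^{-a}=2C_0t^{-2}\rho^{-2/3}m .$$
Then $2\le a\le\ell$. Let $T=\{j:\zeta_j>a\}$ and $T'=\{j:\zeta_j>a-1\}$. By Chernoff's bound, outside a negligible event,
$$|T|\ge C_0t^{-2}\rho^{-2/3}m,\qquad|T'|\le Ct^{-2}\rho^{-2/3}m .$$

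Comparing $y$ with the point from Proposition 3.6 gives $\sum_j\zeta_j^{-q}|y_j|\le a^{-q}(1+2t)L$. Therefore
$$\sum_{j\notin T'}|y_j|\le(1-1/a)^q(1+2t)L\le e^{-6t}L\le(1-t)\|y\|_1 .$$
So $t\|y\|_1\le\|y_{T'}\|_1\le\sqrt{|T'|}\,\|y\|$. Proposition 3.5(b), with $\omega=C\ell^4\rho^{-2/3}$, shows that at most $C\ell^{11/2}\rho^{-2/3}m$ rows are active. A basic point has no more nonzeros than active rows. □

### 4.2 Limits of local minimizers of NLP(ε)

We next give a bound that does not depend on how a local minimizer is found. Call a basic feasible point $y$, with support $T$ and active set $J$, *$q$-stationary* if
$$A_{J,T}^T\mu=\big(\operatorname{sgn}(y_j)\,|y_j|^{-q}\big)_{j\in T}\quad\text{for some }\mu\ge0. \tag{4.1}$$
The following necessary condition is essentially contained in [3, (4.5), (4.6) and Theorem 4.4].

**Lemma 4.2.** *Every limit $y$, as $\varepsilon\downarrow0$, of the $x$-parts of local minimizers of NLP($\varepsilon$) is $2$-stationary. The same holds if some variables in NLP($\varepsilon$) are fixed at zero.*

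*Proof.* Let $x(\varepsilon)\to y$, and let $T$ be the support of $y$. For small $\varepsilon$, local optimality gives $\xi_j=\varepsilon/|x_j(\varepsilon)|<1$ on $T$. With the other coordinates held fixed, $x_T(\varepsilon)$ locally minimizes $-\sum_{j\in T}1/|z_j|$ over a polyhedron. This function is strictly concave on each open orthant. So the active rows, restricted to $T$, have full column rank, and their cone contains the gradient. For small $\varepsilon$, these rows are also active at $y$. Passing to the limit in the closed cone generated by the rows active at $y$ gives (4.1). □

Such limits exist for NLP($\varepsilon$) restricted to $\mathcal P$. Indeed, the reduced objective is nondecreasing in each $|x_j|$. On the part of $\mathcal P$ in any orthant, it therefore attains its minimum in the convex hull of the vertices.

The next proof uses sparse approximation and nets in the manner of Rudelson and Vershynin [12]. A few rows almost determine a stationary point through (4.1), and the remaining rows are then unlikely to be active at it.

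**Theorem 4.3.** *Fix $q>0$. Under (G), with high probability, every $q$-stationary point in $\mathcal P$ has at most $Cm\Lambda^{-1/12}$ nonzeros. For $q=2$, this includes every limit of local minimizers of NLP($\varepsilon$) that lies in $\mathcal P$, and every such limit for NLP($\varepsilon$) restricted to $\mathcal P$.*

*Proof.* By (2.1), under (G) a basic point has exactly as many active rows as nonzeros. It therefore suffices to fix $s=\delta m$ with $\delta\ge\rho^{-1/6}$, and to show that the existence of a $q$-stationary point of $By\ge b$ with $|T|=|J|=s$ is negligible. Put $\theta=1/100$, and assume the conclusions of Lemma 3.4.

*Step 1: the multiplier is nearly sparse.* Extend $\mu$ by zeros. Put $\alpha=\rho u^T\mu_I\ge0$, and scale $\mu$ so that $\alpha+\|\mu\|=1$. Then
$$w:=B_{J,T}^T\mu_J=\alpha\mathbf 1+W_{J,T}^T\mu_J-(\alpha/\rho)W_{I,T}^Tu \tag{4.2}$$
is a positive multiple of $(\operatorname{sgn}(y_j)|y_j|^{-q})_{j\in T}$. Since the rows in $J$ are active, (3.1) gives
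$$0<w^Ty_T=\mu^Tb\le\alpha L+\|\mu\|\,\|Wx\|-r_O^T\mu_O .$$
Also $r_I^T\mu_I=\alpha\|r_I\|/\rho$. Hence $r^T\mu\le C\sqrt m/\rho$.

Let $J_1$ consist of the rows of $J$ with $r_i\le\theta^3\delta/16$, together with the $\lceil\theta^3s/4\rceil$ other rows of $J$ having the largest multipliers. By Lemma 3.4(b), $|J_1|\le\theta^3s$. The multipliers of the rows with $r_i>\theta^3\delta/16$ sum to at most $C\sqrt m/(\rho\delta)$. Thus $J_2=J\setminus J_1$ satisfies
$$\|\mu_{J_2}\|\le C/(\rho\delta^{3/2})\le C\rho^{-3/4}.$$

*Step 2: discretization.* The vector $(\alpha,\mu_{J_1})$ has norm between $1/2$ and $1$. For each possible $J_1$, fix a $1/\rho$-net of this shell with at most $(3\rho)^{1+|J_1|}$ points. For a net point $(\hat\alpha,\nu)$, put
$$\hat w=\hat\alpha\mathbf 1+W_{J_1}^T\nu\in\mathbb R^k .$$
For the nearest net point, (4.2) gives $\|w-\hat w_T\|\le C\sqrt m/(\rho\delta^{3/2})$. So all but $\theta s$ indices $j\in T$ satisfy
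$$|w_j-\hat w_j|\le C/(\rho\delta^2). \tag{4.3}$$

Let $\tau=\delta\rho^{-\theta}$. For a fixed net point, the $\hat w_j$ are independent $N(\hat\alpha,\|\nu\|^2)$ variables with $\hat\alpha^2+\|\nu\|^2\ge1/4$. Hence $Q(|\hat w_j|\le\tau)\le C\tau$. The probability that this happens for at least $\theta s$ indices is at most $(C\rho^{-\theta})^{\theta s}$. There are at most $\rho^{2\theta^3s}$ choices of $J_1$ and the net point, so the union of these events is negligible.

Together with (4.3), this yields a set $U\subseteq T$ with $|U|\ge(1-2\theta)s$ on which
$$|w_j/\hat w_j-1|\le C\rho^{\theta-1}\delta^{-3}\le C\eta,\qquad\eta:=\rho^{\theta-1/2}.$$
Let $\hat y\in\mathbb R^U$ be the unit vector proportional to $(\operatorname{sgn}(\hat w_j)|\hat w_j|^{-1/q})_{j\in U}$. Then
$$\operatorname{dist}(\hat y,\ \mathbb Ry_U)\le C\eta. \tag{4.4}$$

*Step 3: the other active rows.* Let $V\subseteq\mathbb R^{J_2}$ be the span of the following vectors:

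- $r_{J_2\cap I}$ and $r_{J_2\cap O}$, padded with zeros;
- $W_{J_2,T^c}\,\zeta_{T^c}$;
- the columns of $W_{J_2,T\setminus U}$.

The rows in $J_2$ are active, so (3.2) shows that $y_U-x_U$ belongs to $Z=\{z:W_{J_2,U}z\in V\}$. As $x$ is proportional to $\zeta$, (4.4) implies
$$\operatorname{dist}(\hat y,\ Z+\mathbb R\zeta_U)\le C\eta. \tag{4.5}$$

Fix $T,J,J_1,U$ and the net point. Condition on all the independent variables defining $Q$ except $W_{J_2,U}$ and $\zeta_U$. This fixes $\hat y$ and $V$. The space $Z$ is the kernel of a standard Gaussian matrix with $|J_2|-\dim V\ge|U|-|J_1|-3$ rows. It is therefore uniformly distributed, of dimension at most $|J_1|+3$.

On the ball $\|\zeta_U\|\le12\sqrt k$, the density of $\zeta_U$ is at most $(C/\sqrt\delta)^s$ times the density of $N(0,\delta^{-1}\mathrm{Id})$. With this Gaussian vector in place of $\zeta_U$, the subspace in (4.5) is uniformly distributed, of dimension $D\le|J_1|+4$.

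The squared distance of such a subspace from a fixed unit vector is distributed as $X_1/(X_1+X_2)$, where $X_1,X_2$ are independent chi-squared variables with $|U|-D$ and $D$ degrees of freedom. For $0<t<1$, the probability that the distance is at most $t$ is bounded by
$$\mathbb E\exp\Big(\frac{X_2}{4}-\frac{(1-t^2)X_1}{4t^2}\Big)\le2^{|U|/2}\,t^{|U|-D}.$$
So (4.5) and $\|\zeta_U\|\le12\sqrt k$ hold together with probability at most $\big(C\delta^{-1/2}\eta^{1-3\theta}\big)^s$.

*Step 4: union bound.* There are at most $(e/\delta)^{2s}$ pairs $(T,J)$. For each, there are at most $4^s$ pairs $(J_1,U)$ and $\rho^{2\theta^3s}$ net points. The total probability is at most
$$\Big(C\delta^{-5/2}\rho^{\,2\theta^3+(\theta-1/2)(1-3\theta)}\Big)^s\le\big(C\rho^{\,5/12-1/2+3\theta}\big)^s\le e^{-s},$$
which is negligible. Sum over $s$, and apply Lemma 3.1, Proposition 3.2 and Lemma 4.2. □

## 5 Comparisons

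### 5.1 The global optimum

To measure the loss from staying in $\mathcal P$, a rough upper bound on the optimum is enough. We do not try to make it sharp.

**Proposition 5.1.** *Under (G), with high probability, the optimal value of (1.1) is at most $s=\lceil16m\ln\Lambda/\Lambda\rceil$.*

*Proof.* Let $z=\mathbf 1/\sqrt m$. As in Lemma 3.1, with high probability at least $s$ columns have inner product of magnitude at least $\sqrt\Lambda$ with $z$. Take the first $s$ of them and adjust their signs. They form a matrix
$$M=zp^T+(\mathrm{Id}-zz^T)H,$$
where $p\ge\sqrt\Lambda\,\mathbf 1$ and $H$ is standard Gaussian and independent of $p$.

Consider $y=\mathbf 1/\sqrt s+v$, where $\|v\|\le1$ and $v$ is orthogonal to $\mathbf 1$ and $p$. With high probability $\|H^Tz\|\le2\sqrt m$, and then
$$My\ge(4\sqrt{\ln\Lambda}-3)\mathbf 1+Hy .$$
Apply Lemma 3.3 on the space of such $v$, with $R=1$ and $f=3\sqrt{\ln\Lambda}\,\mathbf 1+H\mathbf 1/\sqrt s$. We have $\mathbb E\|(f+g)_-\|^2\le m\Lambda^{-9/4}\le s/100$. Gaussian concentration gives $\|(f+g)_-\|<\sqrt s/2<\|h\|$ with high probability. So some such $y$ has $My>0$, and a large multiple of it is feasible. □

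Combining this with Theorem 3.7 gives the cost of committing to the ℓ₁ support.

**Corollary 5.2.** *Under (G), with high probability, every point of $\mathcal P$ has at least $c\Lambda^{2/3}(\ln\Lambda)^{-5/3}$ times as many nonzeros as a solution of (1.1).*

### 5.2 Reported computational results

The random instances in [3, Section 5.1] have entries uniform on $[-1,1]$. If their bounds $|x_j|\le100$ are ignored, Theorem 2.1 applies to them. The table gives the mean and standard deviation of $\|x^{\rm LP}\|_0$.

| $(m,n)$ | Instances | Theorem 2.1 | Reported in [3] |
|---|---|---|---|
| $(30,50)$ | 50 | 15 (2.74) | 14.32 (2.97) |
| $(300,1000)$ | 30 | 150 (8.66) | 149.33 (9.93) |

Both reported means are within two standard errors of the exact value. On the larger instances, [3] reports means of 66.00 for reweighting and 46.47 for the best nonlinear programming configuration, which starts at zero. This ordering agrees with Theorem 4.1 and Corollary 5.2. However, these instances do not satisfy (G), so our results do not predict those two numbers.

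## 6 Conclusions and Outlook

For wide Gaussian systems satisfying (G), the ℓ₁ solution has about $m/2$ nonzeros, however many columns are available. Additional columns instead improve its support, which contains feasible points with about $m/(\ln(n/m))^{1/3}$ nonzeros and none much sparser. One reweighting step reaches this order, up to powers of $\ln\ln(n/m)$. A larger gain requires variables that the ℓ₁ solution set to zero.

Several questions remain open. For the least sparse limit of local minimizers on $\mathcal P$, our bounds leave a gap between the exponents $1/12$ and $1/3$. The powers of $\ln\Lambda$ in Theorems 3.7 and 4.1 do not match, and our constant $\Lambda_0$ is very large. Proposition 3.2 uses the Gaussian law of both $A$ and $b$, so uniform data need another argument. Finally, a general-purpose solver started at $x^{\rm LP}$ may leave $\mathcal P$, and our bounds apply only when its output lies in that piece.
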